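# A Simpler Proof of the Linear-Space Bounds for Near-Shortest and K-Shortest Simple Paths

Claude

*Autonomous unpublished manuscript*

Carlyle and Wood showed that, in a directed graph with $n$ vertices, $m \ge n$ edges and nonnegative integer edge lengths, the near-shortest simple $s$-$t$ paths can be listed in $O(nS(n,m))$ time per path, and $K$ shortest ones in $O(KnS(n,m)(\log n+\log c_{\max}))$ time, both in $O(m)$ space. Here $c_{\max}\ge 1$ bounds the edge lengths, and $S(n,m)\ge m$ is the running time of a linear-space shortest-path subroutine. We give a simpler proof. Earlier proofs grow a path one edge at a time and must show that the search never enters a dead end. We instead apply the Yen–Lawler partition depth first, from the last edge of each path to the first. Every subroutine call after the first then pops an edge from a stack that grows only when a path is printed. Hence at most $n-1$ calls lead from one path to the next. The bounds for Carlyle and Wood's own algorithm follow as a corollary.

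**Keywords:** near-shortest paths; K-shortest paths; path enumeration; linear space

## 1. INTRODUCTION

Yen [11] and Lawler [5] showed how to find $K$ shortest simple paths between two vertices, a problem denoted KSPR here. Their method keeps a pool of candidate paths, so its memory grows with $K$. Carlyle and Wood [4] removed that dependence. Building on Byers and Waterman [3], they first solved the near-shortest simple paths problem (NSPR), which asks for all simple paths of length at most $1+\epsilon$ times the minimum. Their algorithm, **ANSPR1**, makes $O(n)$ shortest-path computations per path and uses $O(m)$ space. A binary search on the length bound then solves KSPR in the same space.

The simplest earlier proof of the NSPR bound that we know is the recursive one of Rizzi, Sacomoto and Sagot [9]. Bauernöppel and Sack [1] give a detailed argument of the same kind for cycles in unweighted graphs. They also obtain polynomial delay in unweighted graphs from cached labels [2], at the price of a longer analysis. The proofs in [1, 4, 9] all extend a subpath one edge at a time, and they rest on three points:

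1. Distance labels computed relative to the current subpath ensure that every branch entered contains an output.
2. Consequently, between two outputs the search only retreats and then only advances, each for at most $n$ steps.
3. The labels need not be stored at every level of the search, because they can be recomputed or replaced by lists of admissible successors.

Our proof uses none of these points. It jumps directly to a complete path and then takes that path apart from the end. There is no advancing phase to analyze, and no labels survive from one subroutine call to the next. Calls are allowed to fail, because each is paid for by an edge of the path printed last. What remains is a partition of the paths, a count of pops, and a bound on the recursion depth.

The ingredients are classical. The partition is that of Yen [11] and Lawler [5], anticipated by Murty [7] for assignments. Martins and Pascoal [6] process the deviations from a path in reverse order to speed up Yen's algorithm. Read and Tarjan [8] guide backtracking with a complete path already found. Reversing the most recent decision after each solution is also standard in listing satisfying assignments; see Toda and Soh [10]. Our contribution is the observation that this partition, taken depth first and in reverse order, yields the worst-case delay and the space bound with almost no analysis. The binary search for KSPR is Carlyle and Wood's, and we only shorten its presentation.

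Section 2 proves the bound for NSPR. Section 3, which the main proofs do not need, transfers that bound to **ANSPR1** itself. Section 4 treats KSPR, and Section 5 concludes.

## 2. SOLVING THE NEAR-SHORTEST-PATHS PROBLEM BY POPPING EDGES

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m\ge n$ edges, integer edge lengths $c_e\ge0$, and terminals $s\ne t$. A *path* is always simple and is regarded as a sequence of edges. Given a cutoff $\lambda$, call a path *short* if it runs from $s$ to $t$ and has length at most $\lambda$. NSPR is the case $\lambda=(1+\epsilon)L_{\min}$, where the shortest $s$-$t$ distance $L_{\min}$ is found by one preliminary computation.

Our conventions are those used, explicitly or implicitly, in [4]. The shortest-path subroutine takes $O(S(n,m))$ time and $O(m)$ space on subgraphs of $G$, with $S(n,m)\ge m$. A path length or counter occupies constant space, and printed output is not counted as space. If the subroutine reports only distances $d(v)$ to $t$, a search through the edges satisfying $d(u)=c(u,v)+d(v)$ recovers a shortest path in $O(m)$ time.

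The algorithm has two global variables. One is the graph $G$, whose edges can be deleted and restored by setting flags. The other is a stack $P$ of edges that form a path from $s$.

**Algorithm APOP**
DESCRIPTION: Lists the short paths.
INPUT: $G$, $s$, $t$, the edge lengths, and a cutoff $\lambda$.
OUTPUT: Every short path, once.

```
{ P ← empty stack; List(); }

List() {
   k ← number of edges in P;
   if( G has a short path R that begins with P ) {   /* Step (i) */
      print R;  P ← R;
      while( P has more than k edges ) {
         pop the last edge e from P;
         delete e from G;  List();  restore e to G;
      }
   }
}
```

Step (*i*) takes one shortest-path computation. Let $u$ be the last vertex of $P$, with $u=s$ if $P$ is empty. Find a shortest $u$-$t$ path that avoids the other vertices of $P$, append it to $P$ to form $R$, and compare the length of $R$ with $\lambda$. The step fails if there is no such path or if $R$ is too long.

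For correctness, we claim that *a call prints exactly the short paths of the current graph that begin with $P$, once each, and leaves $P$ and $G$ as it found them.* Use induction on the number of edges in the current graph. The claim is immediate if Step (*i*) fails.

Otherwise, by induction, the loop makes one call for each edge $e$ of $R$ beyond the original $P$, and it ends with $P$ and $G$ restored. The call for $e$ prints the short paths that begin with the part of $R$ before $e$ and do not use $e$. A simple path leaves each vertex at most once, so these are precisely the short paths for which *$e$ is the first edge of $R$ that they omit*. Every short path that begins with $P$, except $R$ itself, has exactly one such edge, and that edge lies beyond $P$. This proves the claim. The initial call has $P$ empty, so it prints all short paths.

**Theorem 1.** *Under the conventions above, **APOP** solves NSPR in $O(m)$ space. It spends $O(nS(n,m))$ time, in the worst case, before the first path, between consecutive paths, and after the last path.*

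**Proof.** The stack grows only when a path is printed, and then to at most $n-1$ edges. Every call except the first is immediately preceded by a pop. Thus at most $n-1$ calls begin between one print and the next print or termination, and only one begins before the first print. Each call, apart from the calls it makes, costs $O(S(n,m))$.

Each level of recursion deletes a different edge, so at most $m+1$ calls are active at once, and returning from all of them takes $O(m)$ time. A suspended call stores only $k$ and $e$. The graph, the stack and the subroutine's reusable workspace take $O(m)$ further space. ∎

The reverse order is what saves the space. When a call is suspended, the edges of $R$ that it has yet to process are still on the stack, so it needs no copy of $R$.

## 3. RECOVERING THE ORIGINAL ALGORITHM

The theorems of [4] are worded for the particular algorithm **ANSPR1**. Our correctness argument and our count of calls hold however Step (*i*) chooses $R$. We show here that **ANSPR1** corresponds to one such choice.

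**ANSPR1** keeps an $s$-$u$ path $P$, of length $c(P)$, on a stack. After every push or pop it recomputes the distance $d'(v)$ from each vertex $v$ to $t$ avoiding the stack. It scans the edges $(u,v)$ in adjacency-list order and *takes* an edge when

$$v\text{ is not on }P\quad\text{and}\quad c(P)+c(u,v)+d'(v)\le\lambda .$$

If $v=t$, it prints a path and resumes the scan of $u$. Otherwise it pushes $v$ and scans the list of $v$ from the start. When a list is exhausted, it pops that vertex and resumes the preceding scan. (We let the initial labels avoid $s$ too. Labels that do not avoid $s$ can cause at most one futile push, which is undone at once.)

As observed in [4], the displayed test holds exactly when some short path begins with $P$ followed by $(u,v)$. So at the start, and whenever a scan resumes at a vertex $u$, there are two possibilities:

1. Some short path begins with $P$ and leaves $u$ by an edge not taken since $u$ was pushed. Then **ANSPR1** advances along the first such path, in the lexicographic order given by the adjacency lists, and prints it.
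2. There is no such path. Then **ANSPR1** pops $u$.

In **APOP**, a popped edge is absent from every execution of Step (*i*) until its tail leaves $P$, and it is restored by that time. The deleted edges therefore have their tails on $P$, and those leaving $u$ are exactly the edges already taken from $u$. Hence the two possibilities are the success and the failure of Step (*i*). In other words, **ANSPR1** is **APOP** with $R$ always chosen lexicographically first.

With this choice, a failure costs one shortest-path computation and a success costs at most $n$, plus $O(m)$ scanning in either case. Of the at most $n-1$ calls that lead from one path to the next, only the last succeeds. This gives at most $2n$ computations per path. The labels and scan pointers occupy $O(n)$ space, so we have:

**Corollary 1.** *Theorem 1 also holds for **ANSPR1**.* ∎

Thus the advancing phase in the earlier proofs serves only to select a particular path $R$, and the bounds do not require that selection.

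## 4. SOLVING THE K-SHORTEST-PATHS PROBLEM BY BINARY SEARCH

### 4.1. Nonnegative Integer Edge Lengths

KSPR asks for $K\ge1$ distinct $s$-$t$ paths such that no omitted path is shorter than a listed one, or for all $s$-$t$ paths if there are fewer than $K$. As in [4], the output need not be sorted. Let $c_{\max}$ be the larger of 1 and the largest edge length, and put $U=nc_{\max}$. Every path has length less than $U$. Let $\kappa(\lambda)$ be the number of short paths for cutoff $\lambda$.

By Theorem 1, a run that generates at most $K$ paths takes $O(KnS(n,m))$ time. We can therefore test whether $\kappa(\lambda)\ge K$ within that time, by counting paths instead of printing them and stopping at the $K$th. Since $\kappa$ is nondecreasing, $O(\log U)$ tests locate the least integer $\lambda^*\in[0,U]$ with $\kappa(\lambda^*)\ge K$. If there is none, set $\lambda^*=U$. In either case $\kappa(\lambda^*-1)<K$. Two more runs finish the job:

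1. With cutoff $\lambda^*-1$, output every path generated.
2. With cutoff $\lambda^*$, output only the paths of length exactly $\lambda^*$, and stop if the total output reaches $K$.

The output contains every $s$-$t$ path shorter than $\lambda^*$ and none longer. It consists of $K$ paths, or of all paths if fewer exist, so it solves KSPR. Every path generated in either run belongs to this output, so each run generates at most $K$ paths. All runs reuse the same space. This establishes:

**Theorem 2.** *Under the conventions of Section 2, binary search with either **APOP** or **ANSPR1** solves KSPR in $O(KnS(n,m)(\log n+\log c_{\max}))$ time and $O(m)$ space.* ∎

### 4.2. Extensions

Parallel edges need no special treatment in **APOP**, since its paths are edge sequences. Undirected edges can be replaced by pairs of opposite directed edges. In a directed graph with no negative cycle, negative lengths are also allowed, provided the subroutine handles them. In that case, let $c_{\max}$ bound the absolute edge lengths and search for $\lambda^*$ in $[-U,U]$. Theorem 1 does not use integrality; only the binary search does.

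## 5. CONCLUSIONS

We have reproved the time and space bounds of Carlyle and Wood for NSPR and KSPR, with worst-case delay for NSPR and under the same assumptions. Correctness comes from classifying paths by the first edge of $R$ that they omit. The time bound comes from counting pops, and the space bound from counting deleted edges.

The asymptotic bounds are unchanged, although the bound on shortest-path computations per path falls from $2n$ to $n-1$. We have not run computational tests and make no claim about speed in practice.
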